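# Empirical likelihood test for a high-dimensional two-sample model: exact dimension threshold and unknown change-point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical likelihood ratio for a change in the coefficients of a linear model with deterministic design and a growing number $p$ of variables. Ciuperca and Salloum proved its asymptotic normality under the null hypothesis for a given change-point and $p=o(n^{1/3})$. Assuming only a leverage bound on the design and enough moments, we show that the recentred statistic is asymptotically normal whenever $p=o(n^{6/7})$. This threshold is exact: at $p\asymp n^{6/7}$ a single observation can turn the limit into a mixture of two normal laws. For symmetric light-tailed errors, normality persists up to $n$ divided by a power of $\log n$. The approximation is uniform in the change-point, which gives the limit law of the maximal statistic when the change-point is unknown. The centring can be computed from the data.

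## 1 Introduction

Regression models are often fitted with a number $p$ of variables that is not small compared with the sample size $n$. Empirical likelihood (EL) is attractive for such models because it needs neither the error law nor a variance estimate. The question is how large $p$ may be before its Gaussian calibration breaks down.

For i.i.d. random vectors, Hjort et al. (2009) proved asymptotic normality of the EL ratio for $p=o(n^{1/3})$. Chen et al. (2009) and Liu et al. (2013) approached $n^{1/2}$. The best rate we know is $p=o((n/\log n)^{2/3})$, obtained by Shen and Xu (2026) for sub-Gaussian vectors. It is close to the rate of Portnoy (1988) for exponential families. Chen et al. (2015) reach $p\asymp n$ for a different statistic, which uses two pseudo-observations. Linear regression with deterministic design was treated by Guo et al. (2014).

For two-phase models with fixed $p$, EL tests were proposed by Liu et al. (2008) and Zi et al. (2012). The closest work to ours is Ciuperca and Salloum (2015), cited below as CS, who allow $p=o(n^{1/3})$ at a given change-point. For Wald statistics, functional limit theorems with growing $p$ and an unknown break date are due to Gupta and Seo (2023, 2025). We know of no such result for EL.

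The model is
$$
Y_i=\begin{cases}X_i^t\beta+\varepsilon_i,&1\le i\le k,\\ X_i^t\beta_2+\varepsilon_i,&k<i\le n,\end{cases}
$$
with deterministic $X_i\in\mathbb R^p$ and i.i.d. centred errors. As in Theorem 1 of CS, the statistic is evaluated at a specified value $\beta^0$, and we test
$$
H_0:\beta=\beta_2=\beta^0\qquad\text{against}\qquad H_1:\beta=\beta^0,\ \beta_2\ne\beta^0 .
$$
We improve that theorem in three ways.

1. For every design with leverages $O(p/n)$, and errors with enough moments, the recentred statistic is asymptotically normal when $p=o(n^{6/7})$. Beyond this rate there are designs for which no centring and no scaling give a normal limit.
2. For symmetric errors this obstruction disappears. With Gaussian errors, for example, $p=o(n/\log^5n)$ suffices.
3. In both ranges the statistic converges as a process in $k$, so the change-point need not be known.

The paper is organized as follows. Section 2 gives the statistic, the notations and the assumptions. Section 3 contains the limit theorems. Section 4 shows that the growth conditions are needed. The proofs, followed by the lemmas, are in Section 5.

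## 2 Preliminaries

Fix $\tau\in(0,1/2)$ and let $K_n=\{k:\tau\le k/n\le1-\tau\}$. For $k\in K_n$, put $c_{ik}=n/k$ if $i\le k$ and $c_{ik}=-n/(n-k)$ if $i>k$. The statistic of CS is
$$
\mathrm{EL}_{nk}=2\sup_{\lambda\in\mathbb R^p}\sum_{i=1}^n\log\big(1+c_{ik}\lambda^tX_i(Y_i-X_i^t\beta^0)\big),
$$
where $\log x=-\infty$ for $x\le0$. Their equation for the Lagrange multiplier is the first-order condition of this concave problem.

For a subspace $L\subset\mathbb R^n$, write
$$
\mathrm{EL}(L)=2\sup_{v\in L}\sum_{i=1}^n\log(1+\varepsilon_iv_i).
$$
Let $A_k$ be the $n\times p$ matrix with rows $c_{ik}X_i^t$, and let $L_k$ be its column space. Under $H_0$ we have $\mathrm{EL}_{nk}=\mathrm{EL}(L_k)$. This quantity is unchanged when the errors are rescaled.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{L^q}$ for moment norms. The $e_i$ are the coordinate vectors. Products of vectors are taken coordinatewise, and $x_\pm=\max(\pm x,0)$. The constants $c,C>0$ may change from line to line.

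Let $\Sigma_k=\sum_{i\le k}X_iX_i^t$, let $\Pi_k$ be the orthogonal projection onto $L_k$, and set
$$
Q_{nk}=\sigma^{-2}\sum_{i\ne j}(\Pi_k)_{ij}\varepsilon_i\varepsilon_j,\qquad \varrho_n(k,l)=p^{-1}\operatorname{tr}(\Pi_k\Pi_l).
$$
A sequence indexed by $k\in K_n$ is regarded as a continuous function of $t=k/n\in[\tau,1-\tau]$, by linear interpolation and constant extension at the ends. The same applies to each argument of $\varrho_n$.

### 2.2 Assumptions

Throughout, $p=p_n\to\infty$.

**(B1)** $\Sigma_n$ is invertible and $\max_iX_i^t\Sigma_n^{-1}X_i\le C_0\,p/n$.

**(B2)** The errors are i.i.d. with a fixed law, mean $0$, variance $\sigma^2>0$ and $\mathbb E\varepsilon_1^8<\infty$.

**(B3)** There is $T=T_n\ge1$ such that $n\,\mathbb E[|\varepsilon_1|1_{|\varepsilon_1|>T}]=o(T)$ and $pT^4\log^3n=o(n)$.

**(B4)** Either $p=o(n^{6/7})$, or the error law is symmetric.

The last assumption serves only to make the limit process explicit.

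**(B5)** $\|\Sigma_n^{-1/2}\Sigma_{\lfloor nt\rfloor}\Sigma_n^{-1/2}-tI\|_F^2=o(p)$ for each $t\in[\tau,1-\tau]$.

If $\mathbb E|\varepsilon_1|^r<\infty$, one may take $T=n^{1/r}$. Then (B3) holds for $p=o(n^{1-4/r}/\log^3n)$, and for $r>28$ it follows from $p=o(n^{6/7})$. It holds for $p=o(n/\log^5n)$ with sub-Gaussian errors, and for $p=o(n/\log^3n)$ with bounded errors.

The hypotheses of CS imply (B1)–(B4). Their nonsingularity condition (A1) and their condition (A3) give $\Sigma_n\ge cnI$ and $\|X_i\|^2\le Cp$. Their (A4) gives eight moments, and $p=o(n^{1/3})$ gives (B3) with $T=n^{1/8}$. Their conditions (A5)–(A9) are not needed.

Since $1\le|c_{ik}|\le1/\tau$, assumption (B1) yields
$$
(\Pi_k)_{ii}\le C_0\tau^{-2}p/n\qquad\text{for all } i\text{ and all }k\in K_n. \tag{2.1}
$$

## 3 Main Results

The first proposition approximates the EL ratio by a quadratic form, for an arbitrary subspace. Its proof uses Lemmas 1–5.

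**Proposition 1.** *Let $L\subset\mathbb R^n$ have dimension $p$ and orthogonal projection $\Pi$, with $\max_i\Pi_{ii}\le h:=C_1p/n$. Let the errors be i.i.d., with a law that may depend on $n$, and suppose that*
$$
\mathbb E\varepsilon_1=0,\quad\mathbb E\varepsilon_1^2=1,\quad|\varepsilon_1|\le T,\quad\mathbb E\varepsilon_1^8\le C_1,\quad\mathbb E\min\big((\varepsilon_1)_\pm^2,1\big)\ge1/C_1 .
$$
*Suppose that $\eta:=hT^4\log^3n\to0$. Then there is a deterministic $m$ with $|m-p|\le Cp^2/n$ such that, for large $n$, with probability at least $1-n^{-4}$,*
$$
\Big|\mathrm{EL}(L)-m-\sum_{i\ne j}\Pi_{ij}\varepsilon_i\varepsilon_j\Big|\le C\Big(\sqrt{p\eta}+\frac{p^4}{n^3}\Big). \tag{3.1}
$$
*If the error law is symmetric, the term $p^4/n^3$ can be omitted. The constant $C$ and the meaning of "large $n$" do not depend on $L$.*

Note that $p^4/n^3=o(\sqrt p)$ exactly when $p=o(n^{6/7})$. The second proposition describes the quadratic forms.

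**Proposition 2.** *Assume (B1), (B2) and $p=o(n)$. The processes $(Q_{nk}/\sqrt{2p})_k$ are tight in $C[\tau,1-\tau]$, and the functions $\varrho_n$ are bounded and equicontinuous. Along any subsequence on which $\varrho_n\to\varrho$, the processes converge in law to the centred continuous Gaussian process with covariance $\varrho$. Under (B5), $\varrho_n(s,t)\to s(1-t)/(t(1-s))$ for $s\le t$.*

We can now state the main theorem.

**Theorem 1.** *Assume $H_0$ and (B1)–(B4). There are deterministic numbers $m_{nk}$, with $\max_{k\in K_n}|m_{nk}-p|\le Cp^2/n$, such that $Z_{nk}=(\mathrm{EL}_{nk}-m_{nk})/\sqrt{2p}$ has the following properties.*

*(i) $\max_{k\in K_n}|Z_{nk}-Q_{nk}/\sqrt{2p}|\to0$ in probability.*

*(ii) For every sequence $k=k_n\in K_n$, $Z_{nk}\to\mathcal N(0,1)$ in law.*

*(iii) If $(W_{nk})_{k\in K_n}$ is a centred Gaussian vector with covariance $\varrho_n$, then*
$$
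\sup_x\Big|\mathbb P\big[\max_kZ_{nk}\le x\big]-\mathbb P\big[\max_kW_{nk}\le x\big]\Big|\to0 .
$$

*(iv) Under (B5), $(Z_{nk})_k$ converges in law in $C[\tau,1-\tau]$ to $t\mapsto U(\log\frac t{1-t})$, where $U$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|x-y|}$. In particular,*
$$
\max_{k\in K_n}Z_{nk}\ \longrightarrow\ \sup\Big\{U(x):0\le x\le2\log\tfrac{1-\tau}{\tau}\Big\}\quad\text{in law}.
$$

**Remark 1.** If $p=o(n^{2/3})$, then $m_{nk}$ may be replaced by $p$. The quadratic statistic of CS equals
$$
\sigma^{-2}\varepsilon^t\Pi_k\varepsilon=p+Q_{nk}+\sum_i(\Pi_k)_{ii}(\varepsilon_i^2/\sigma^2-1),
$$
and the last sum has variance $O(p^2/n)=o(p)$. CS normalise by the standard deviation of this statistic, which is therefore $\sqrt{2p}\,(1+o(1))$. So Theorem 1 contains both parts of their Theorem 1.

For larger $p$ the centring depends on the error law, but it can be estimated. Let $\pi_1,\dots,\pi_B$ be independent uniform permutations, independent of the data, with $B\to\infty$ and $B\le n$. Let $\widehat m_{nk}$ be the average of the $B$ values of $\mathrm{EL}_{nk}$ obtained by permuting the residuals $Y_i-X_i^t\beta^0$ while keeping the design fixed.

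**Corollary 1.** *Theorem 1(i)–(iv) remain true with $\widehat m_{nk}$ in place of $m_{nk}$.*

A test of asymptotic size $\alpha$ for an unknown change-point therefore rejects $H_0$ when $\max_k(\mathrm{EL}_{nk}-\widehat m_{nk})/\sqrt{2p}$ exceeds the $(1-\alpha)$-quantile of $\max_kW_{nk}$. That quantile depends only on the design. Neither $\sigma^2$ nor any higher moment has to be estimated. We do not study the power, nor the effect of estimating $\beta^0$.

## 4 Importance of assumptions (B3), (B4)

Let $\mu_a=\mathbb E(\varepsilon_1/\sigma)^a$. The next theorem applies to every bounded centred law with $\mu_3=0\ne\mu_5$. An example is the law giving probabilities $2/5,\,1/2,\,1/10$ to the values $-2,\,1,\,3$.

**Theorem 2.** *Let the errors be bounded and satisfy (B2), with $\mu_3=0\ne\mu_5$. Let $k=k_n\in K_n$, $p\le n/\log^4n$ and $p/n^{6/7}\to\kappa\in(0,\infty]$. There are designs satisfying (B1), and numbers $a_n$, such that under $H_0$, in law,*
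$$
\frac{\mathrm{EL}_{nk}-a_n}{\sqrt{2p}}\to Z-\frac{\mu_5^2\kappa^{7/2}}{\sqrt2}\,\xi\quad(\kappa<\infty),\qquad\qquad
\frac{\mathrm{EL}_{nk}-a_n}{\mu_5^2\,p^4/n^3}\to-\xi\quad(\kappa=\infty).
$$
*Here $Z\sim\mathcal N(0,1)$, and $\xi$ is an independent Bernoulli variable with parameter $\mathbb P[\mu_5\varepsilon_1>0]\in(0,1)$. No deterministic centring and scaling make $\mathrm{EL}_{nk}$ asymptotically standard normal.*

Assumptions (B1)–(B3) hold in this example. Passing to subsequences gives the exact threshold.

**Corollary 2.** *Let $p\to\infty$, $p\le n/\log^4n$ and $k_n\in K_n$. Under $H_0$, the suitably centred and scaled statistic $\mathrm{EL}_{nk}$ is asymptotically normal for all designs satisfying (B1) and all bounded error laws satisfying (B2) if and only if $p=o(n^{6/7})$.*

**Remark 2.** For symmetric errors, (B3) is sharp up to a power of $\log n$. Take errors $\pm1$ and $3n/\log_2n\le p\le n$. Let $A_k$ contain each row $e_j^t$ exactly $N=\lfloor n/p\rfloor$ times, the other rows being zero. Then (B1) holds. Since $p2^{-N}\to\infty$, with probability tending to one some block has errors of constant sign, and then $\mathrm{EL}_{nk}=\infty$. We do not claim that the power of the logarithm or the moment conditions in (B2), (B3) are optimal.

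## 5 Appendix

Subsection 5.1 proves the statements above, and Subsection 5.2 contains the lemmas.

Several ingredients come from earlier work. Modifying the logarithm away from $1$ goes back to Owen (2001). The roles of bias and symmetry in fixed-design regression were identified by Huber (1973) and Mammen (1989). Leave-one-out analysis was developed by El Karoui et al. (2013) and, for fixed designs, by Lei et al. (2018), who also use a block design as a counterexample. The chaining in Lemma 1 follows Rudelson and Vershynin (2008). The main device here is a deterministic tilt that makes the multiplier exactly centred, together with a second-order bound on the size of that tilt.

Let $\varepsilon'$ be an independent copy of $\varepsilon$. For a function $Z$ of $\varepsilon$, let $Z^{(j)}$ be its value when $\varepsilon_j$ is replaced by $\varepsilon_j'$. We use two published results.

* **Moment Efron–Stein inequality** (Boucheron et al., 2005). For $q\ge2$,
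$$
\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_j(Z^{(j)}-Z)^2\Big)^{1/2}\Big\|_{L^q}. \tag{5.1}
$$
* **Matrix Chernoff and Bernstein inequalities** (Tropp, 2012). Let $S_i$ be independent symmetric $p\times p$ matrices with $\|S_i\|\le R$. If they are positive semidefinite and $\mu=\|\sum\mathbb ES_i\|$, then $\mathbb P[\|\sum S_i\|\ge e^2\mu]\le pe^{-\mu/R}$. If they are centred and $v=\|\sum\mathbb ES_i^2\|$, then $\mathbb P[\|\sum S_i\|\ge x]\le2p\exp(-x^2/(2v+Rx))$.

### 5.1 Proposition and Theorem proofs

**The tilted problem.** We work in the setting of Proposition 1 and write $h_i=\Pi_{ii}$. Note that $h\ge1/n$ and $\|v\|_\infty\le\sqrt h\|v\|$ for $v\in L$.

Fix an odd $C^2$ function $\chi$ with $\chi(t)=t$ for $|t|\le1/(4T)$, $|\chi|\le1/(2T)$, $0\le\chi'\le1$ and $|\chi''|\le CT$. For $|x|\le T$, put
$$
g(x,t)=\frac{x}{1+x\chi(t)}+\chi(t),\qquad s(x,t)=g(x,t)-t,\qquad f(x,t)=\int_0^ts(x,t')\,dt'.
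$$
Then $f(x,t)=\log(1+xt)$ for $|t|\le1/(4T)$. For all $t$,
$$
-\partial_ts=\frac{\chi'x^2}{(1+x\chi)^2}+1-\chi'\ge\tfrac49\min(x^2,1),\qquad|\partial_t^2s|\le CT^3, \tag{5.2}
$$
$$
s(x',t)-s(x,t)=\frac{x'-x}{(1+x\chi)(1+x'\chi)}=x'-x+O\big((x^2+x'^2)|t|\big). \tag{5.3}
$$

Let $\mathcal G$ be the event that, for all $v\in L$,
$$
\sum_i\min(\varepsilon_i^2,1)\,v_i^2\,1_{\varepsilon_iv_i<0}\ge c\|v\|^2,\qquad\sum_i\varepsilon_i^4v_i^2\le C\|v\|^2, \tag{5.4}
$$
with the constants of Lemma 1. Let $b\in L$ be deterministic. On $\mathcal G$, the function
$$
v\mapsto\sum_if(\varepsilon_i,v_i)-b^tv
$$
is strongly concave on $L$, by (5.2) and (5.4). Denote its maximiser by $u$ and its maximum by $F$. Then
$$
\Pi s(\varepsilon,u)=b,\qquad\text{that is,}\qquad u=\Pi g(\varepsilon,u)-b. \tag{5.5}
$$
Off $\mathcal G$, set $u=-b$ and $F=0$. Using Lemma 2, we fix $b$ so that $\mathbb Eu=0$. We also put
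$$
u^0=\Pi\varepsilon,\quad r=u-u^0,\quad\delta_j=\varepsilon_j'-\varepsilon_j,\quad w_j=1+|\varepsilon_j|+|\varepsilon_j'|,\quad J_{lj}=u_l^{(j)}-u_l .
$$

Let $\mathcal E$ be the event that $\varepsilon$, $\varepsilon'$ and all the $\varepsilon^{(j)}$ satisfy (5.4). By Lemma 1, $\mathbb P[\mathcal E^c]\le\exp(-\log^3n)$ for large $n$. All the auxiliary variables used below are bounded by a fixed power of $n$. Hence $\mathcal E^c$ contributes less than any power of $1/n$ to their $L^q$ norms when $q\le10\log n$.

An event is called *negligible* if its probability is $O(n^{-K})$ for every $K$. Such events can be ignored in moments of fixed order.

**Proof of Proposition 1.**

*Step 1. Comparison with the tilted problem.* By Lemmas 1 and 3, outside a negligible event $\mathcal G$ holds and $\|u\|_\infty\le1/(4T)$. Let $G(v)=\sum_i\log(1+\varepsilon_iv_i)$. Then $G(u)=F+b^tu$ and $\Pi\nabla G(u)=b$.

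Take $v\in L$ with $G(u+v)>-\infty$. Apply the inequality $\log(1+x)\le x-x_-^2/2$ to $x=\varepsilon_iv_i/(1+\varepsilon_iu_i)$. By (5.4),
$$
G(u+v)\le G(u)+b^tv-c\|v\|^2\le G(u)+C\|b\|^2 .
$$
Therefore
$$
0\le\mathrm{EL}(L)-2F-2b^tu\le C\|b\|^2. \tag{5.6}
$$
Lemma 5 gives $\|b\|^2\le Cnh^4\le Cp^4/n^3$, and $b=0$ for symmetric errors. By Lemma 3 with $q=5\log n$ and Markov's inequality,
$$
|b^tu|\le C\|b\|\sqrt{\log n}\le C\sqrt{p\eta}
$$
with probability at least $1-n^{-5}$.

*Step 2. The centring.* Put $m=2\mathbb EF$. We have $\mathbb E\,b^tu=0$ and, by Lemma 3, $\mathbb E\varepsilon_i^4u_i^4=O(h^2)$. Taylor's formula and Lemma 5 give
$$
m=\sum_i\Big(2\mathbb E\varepsilon_iu_i-\mathbb E\varepsilon_i^2u_i^2+\tfrac23\mathbb E\varepsilon_i^3u_i^3+O(h^2)\Big)=\sum_ih_i+O(nh^2)=p+O(p^2/n).
$$

*Step 3. The fluctuations.* Let $Q=\sum_{i\ne j}\Pi_{ij}\varepsilon_i\varepsilon_j$ and $R=2F-Q$, so that $\mathbb ER=m$.

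On $\mathcal E$, by optimality of $u$ and $u^{(j)}$, the difference $F^{(j)}-F$ lies between the values of $f(\varepsilon_j',t)-f(\varepsilon_j,t)$ at $t=u_j$ and at $t=u_j^{(j)}$. By (5.3) and the bound $|J_{jj}|\le Chw_j$ of Lemma 3, both values equal $\delta_ju_j+O(T^2(u_j^2+h))$. Also $Q^{(j)}-Q=2\delta_j(u_j^0-h_j\varepsilon_j)$. Hence
$$
R^{(j)}-R=2\delta_jr_j+O\big(T^2(u_j^2+h)\big).
$$
Since $r\in L$, (5.4) for $\varepsilon$ and $\varepsilon'$ gives
$$
\Big(\sum_j(R^{(j)}-R)^2\Big)^{1/2}\le C\|r\|+CT^2\sqrt n\,(\|u\|_\infty^2+h). \tag{5.7}
$$

Next, $|\chi(t)-t|\le CTt^2$ implies $g(x,t)-x=-(x^2-1)t+O(T(1+x^2)t^2)$. Put $\Lambda=\|\Pi\operatorname{diag}(\varepsilon^2-1)\Pi\|$. By (5.5) and (5.4),
$$
\|r\|\le\|b\|+\Lambda\|u\|+CT\|u\|_\infty\|(1+\varepsilon^2)u\|\le\|b\|+C\sqrt n\,\|u\|_\infty(\Lambda+T\|u\|_\infty).
$$

Take $q=5\log n$. The matrix Bernstein inequality, with variance at most $Ch$ and summands of norm at most $hT^2$, gives $\|\Lambda\|_{L^{2q}}\le C\sqrt{h\log n}$. Lemma 3 gives the same bound for the $L^{2q}$ norm of $\|u\|_\infty$. So the right side of (5.7) has $L^q$ norm at most $CT^2\sqrt n\,h\log n$. By (5.1),
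$$
\|R-m\|_{L^q}\le CT^2\sqrt n\,h\log^{3/2}n\le C\sqrt{p\eta}.
$$
Thus $|R-m|\le C\sqrt{p\eta}$ with probability at least $1-n^{-5}$. Together with Step 1, this proves (3.1). ∎

**Proof of Proposition 2.** A linear change of variables leaves $\Pi_k$ unchanged, so we assume $\Sigma_n=I$. Then $A_k^tA_k\ge I$ and $\|X_i\|^2\le C_0p/n$. Since $(I-\Pi_l)A_l=0$,
$$
\|\Pi_k-\Pi_l\|_F^2=2\|(I-\Pi_l)\Pi_k\|_F^2\le2\|A_k-A_l\|_F^2\le Cp\,|k-l|/n. \tag{5.8}
$$
The last bound holds because $c_{ik}-c_{il}$ is bounded for $i$ between $k$ and $l$, and is $O(|k-l|/n)$ for the other $i$. This proves equicontinuity.

The fourth moment of a quadratic form with zero diagonal is at most $C$ times the fourth power of the Frobenius norm of its matrix. Hence
$$
\mathbb E|Q_{nk}-Q_{nl}|^4\le Cp^2(|k-l|/n)^2, \tag{5.9}
$$
and Kolmogorov's criterion gives tightness.

By (2.1), $\operatorname{Cov}(Q_{nk},Q_{nl})=2p\varrho_n(k,l)+O(p^2/n)$. A fixed linear combination of the $Q_{nk}/\sqrt{2p}$ is a quadratic form with zero diagonal whose matrix has operator norm $O(p^{-1/2})$. By Theorem 5.2 of de Jong (1987), such a form in i.i.d. standardised variables with a fixed law is asymptotically normal when the operator norm is negligible compared with its standard deviation. If its variance tends to zero, it tends to zero. This gives convergence of the finite-dimensional distributions.

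Finally, let $k/n\to s$ and $l/n\to t$ with $s\le t$. Under (B5), up to errors $o(\sqrt p)$ in Frobenius norm,
$$
A_k^tA_k=\frac{I}{s(1-s)},\qquad A_l^tA_l=\frac I{t(1-t)},\qquad A_k^tA_l=\frac I{t(1-s)}.
$$
These matrices, and the inverses of the first two, are bounded in operator norm. Substituting them in
$$
\operatorname{tr}(\Pi_k\Pi_l)=\operatorname{tr}\big[(A_k^tA_k)^{-1}A_k^tA_l(A_l^tA_l)^{-1}A_l^tA_k\big]
$$
gives the stated limit. ∎

**Proof of Theorem 1.** Take $\sigma=1$. By (B2), the first condition in (B3) also holds for $n^{1/8}$, so we may assume $T\le n^{1/8}$.

Let $\bar\mu=\mathbb E[\varepsilon_11_{|\varepsilon_1|\le T}]=o(T/n)$. Independently for each $i$, put $\tilde\varepsilon_i=-T\operatorname{sign}\bar\mu$ with probability $|\bar\mu|/(T+|\bar\mu|)=o(1/n)$, and $\tilde\varepsilon_i=\varepsilon_i1_{|\varepsilon_i|\le T}$ otherwise. These variables are centred, bounded by $T$, and have bounded eighth moments. They are symmetric if $\varepsilon_1$ is. Moreover $\tilde\varepsilon_1\to\varepsilon_1$ in $L^2$, and the vectors $\tilde\varepsilon$ and $\varepsilon$ coincide with probability tending to one.

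Let $\tilde\sigma^2=\mathbb E\tilde\varepsilon_1^2$, which tends to $1$. By (2.1) and (B3), Proposition 1 applies to each $L_k$, with errors $\tilde\varepsilon/\tilde\sigma$ and bound $2T$. By (B4), its error term is $o(\sqrt p)$. Scale invariance and a union bound over $k$ give
$$
\max_k|\mathrm{EL}_{nk}-m_{nk}-\tilde\sigma^{-2}Q_{nk}|=o_{\mathbb P}(\sqrt p). \tag{5.10}
$$
Proposition 2 gives $\max_k|Q_{nk}|=O_{\mathbb P}(\sqrt p)$, and (i) follows.

By equicontinuity, every subsequence has a further subsequence on which $\varrho_n$ converges. Since $\varrho_n(k,k)=1$, Proposition 2 gives (ii).

By (5.8), the processes $(W_{nk})_k$ are also tight. Along such a subsequence they have the same limit as $(Z_{nk})_k$. The maximum of a continuous Gaussian process with unit variances has a continuous distribution function (Ylvisaker, 1968). This proves (iii).

For (iv), note that $s(1-t)/(t(1-s))=e^{-(y-x)}$ when $x=\log\frac s{1-s}$ and $y=\log\frac t{1-t}$. ∎

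**Proof of Corollary 1.** Each permuted vector $\tilde\varepsilon\circ\pi_j$ has the law of $\tilde\varepsilon$, and the union bound now involves at most $n(n+1)$ events. So (5.10) holds simultaneously for all the permuted samples. It remains to show that $\bar Q_k=B^{-1}\sum_jQ_{nk}(\varepsilon\circ\pi_j)$ is $o_{\mathbb P}(\sqrt p)$ uniformly in $k$.

By Minkowski's inequality, $\bar Q_k$ satisfies (5.9), so $(\bar Q_k/\sqrt p)_k$ is tight. Given $\varepsilon$, its summands are i.i.d., with mean
$$
\frac{\sum_{i\ne j}(\Pi_k)_{ij}}{n(n-1)}\sum_{i\ne j}\varepsilon_i\varepsilon_j,\qquad\text{where }\Big|\sum_{i\ne j}(\Pi_k)_{ij}\Big|\le n.
$$
Hence $\mathbb E\bar Q_k^2\le2p/B+4=o(p)$. Together with tightness, this proves the claim. ∎

**Proof of Theorem 2.** Take $\sigma=1$ and $N=\lfloor(n-1)/p\rfloor$. Choose the $X_i$ so that $A_k$ has the following rows:

* each $e_j^t$, $j\le p$, repeated $N$ times;
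* one row $p^{-1/2}(1,\dots,1)$, whose error we call $\varepsilon_*$;
* zero rows otherwise.

Then $\|X_i\|\le1$ and $\Sigma_n\ge\tau^2NI$, so (B1) holds. With $G_j(t)=\sum_{i\in\text{block }j}\log(1+\varepsilon_it)$,
$$
\mathrm{EL}_{nk}=2\sup_\lambda\Big\{\sum_jG_j(\lambda_j)+\log\Big(1+\varepsilon_*p^{-1/2}\sum_j\lambda_j\Big)\Big\}. \tag{5.11}
$$

*Step 1. One block.* Let $y_a$ be the block average of $\varepsilon_i^a-\mu_a$, and let $y=\max_{1\le a\le5}|y_a|$. Call the block *regular* if $y\le N^{-1/3}$. Since $N\ge c\log^4n$, Hoeffding's inequality shows that all blocks are regular outside a negligible event.

A regular block contains errors of both signs bounded away from zero, so $G_j(t)>-\infty$ forces $|t|\le C$. Moreover $G_j'(0)=Ny_1$ and, for small $t$,
$$
-G_j''(t)=N\big(1+O(N^{-1/3}+|t|)\big). \tag{5.12}
$$
The maximiser $\hat\lambda_j$ of $G_j$ therefore satisfies
$$
\hat\lambda_j=y_1(1+O(N^{-1/3})),\qquad 2G_j(\hat\lambda_j)=Ny_1^2(1+O(N^{-1/3})).
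$$
Put $\hat\lambda_j=0$ for irregular blocks, and let $F_0=\sum_jG_j(\hat\lambda_j)$. By Lyapunov's theorem, $(2F_0-2\mathbb EF_0)/\sqrt{2p}\to\mathcal N(0,1)$. Also, $F_0$ is independent of $\varepsilon_*$.

Since $\mu_3=0$, the equation $G_j'(\hat\lambda_j)=0$ reads
$$
y_1-(1+y_2)\hat\lambda_j+y_3\hat\lambda_j^2-(\mu_4+y_4)\hat\lambda_j^3+\mu_5\hat\lambda_j^4=O(y^5).
$$
Inverting it gives
$$
\hat\lambda_j=y_1(1-y_2+y_2^2-y_2^3)+y_1^2y_3(1-3y_2)-y_1^3(\mu_4+y_4-4\mu_4y_2)+\mu_5y_1^4+O(y^5).
$$
We have $\mathbb Ey_1=\mathbb Ey_1y_2=\mathbb Ey_1^3=0$ and $\mathbb Ey_1y_2^2=\mathbb Ey_1^2y_3=\mu_5N^{-2}$. Up to $O(N^{-3})$,
$$
\mathbb Ey_1y_2^3=\mathbb Ey_1^3y_2=0,\quad\mathbb Ey_1^2y_2y_3=\frac{\mu_5}{N^2},\quad\mathbb Ey_1^3y_4=\frac{3\mu_5}{N^2},\quad\mathbb Ey_1^4=\frac3{N^2}.
$$
Consequently
$$
\mathbb E\hat\lambda_j=(1+1-3-3+3)\mu_5N^{-2}+O(N^{-5/2})=-\mu_5N^{-2}+O(N^{-5/2}),
$$
and $\operatorname{Var}\hat\lambda_j=O(1/N)$. Since $\sqrt p/N^2\to\infty$,
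$$
S:=p^{-1/2}\sum_j\hat\lambda_j=-\mu_5\sqrt p\,N^{-2}(1+o_{\mathbb P}(1)),\qquad|S|\to\infty\text{ in probability}. \tag{5.13}
$$

*Step 2. The extra observation.* For feasible $\lambda$, the last term in (5.11) is at most $C\log n$. If $\varepsilon_*S\ge0$, the choice $\lambda=\hat\lambda$ then shows that $\mathrm{EL}_{nk}=2F_0+O(\log n)$.

Suppose that $\varepsilon_*S<0$. The choice $\lambda_j=\hat\lambda_j-S/\sqrt p$ makes the last term vanish. By (5.12),
$$
\mathrm{EL}_{nk}\ge2F_0-NS^2(1+o_{\mathbb P}(1)).
$$
For the reverse bound, put $\nu=NS/\sqrt p=O_{\mathbb P}(1/N)$. By concavity and (5.12), uniformly in $j$ and $t$,
$$
G_j(t)\le G_j(\hat\lambda_j)+\nu(t-\hat\lambda_j)+\frac{\nu^2}{2N}(1+o_{\mathbb P}(1)).
$$
Feasibility of $\lambda$ requires $Sp^{-1/2}\sum_j\lambda_j<|S|/|\varepsilon_*|$. On the present event $1/|\varepsilon_*|=O_{\mathbb P}(1)=o_{\mathbb P}(|S|)$. Summing over $j$, we obtain
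$$
\sum_jG_j(\lambda_j)\le F_0+\frac{N|S|}{|\varepsilon_*|}-NS^2+\frac{NS^2}2(1+o_{\mathbb P}(1))=F_0-\frac{NS^2}2(1+o_{\mathbb P}(1)).
$$

Combining the two cases with (5.13) gives
$$
\mathrm{EL}_{nk}=2F_0-\mu_5^2\,\frac{p^4}{n^3}\big(1_{\mu_5\varepsilon_*>0}+o_{\mathbb P}(1)\big)+O_{\mathbb P}(\log n).
$$
Both limits follow, with $a_n=2\mathbb EF_0$. They are nondegenerate and not normal, so the last assertion follows from the convergence of types theorem. ∎

### 5.2 Lemmas

All the lemmas are stated in the setting of Proposition 1, for large $n$. Here $\mu_a=\mathbb E\varepsilon_1^a$. The first one gives the curvature used in (5.6).

**Lemma 1.** *For suitable constants in (5.4), $\mathbb P[\mathcal G^c]\le\exp(-c\log^3n/\eta)$.*

**Proof.** Apply the matrix Chernoff inequality on $L$ to the matrices $\varepsilon_i^4\Pi e_ie_i^t\Pi$. Their norms are at most $hT^4$, and their means sum to $\mu_4\Pi$. So the second inequality in (5.4) fails with probability at most $p\exp(-1/(hT^4))$.

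The first sum in (5.4) has mean at least $\|v\|^2/C_1$. Let $V_v$ be this sum minus its mean, for $v$ in the unit ball $\mathcal B$ of $L$. The $i$th summand of $V_v-V_{v'}$ is bounded by $C|v_i-v_i'|(|v_i|+|v_i'|)$. By Hoeffding's inequality, $V$ has sub-Gaussian increments for the metric $C\|v-v'\|_\infty$, in which $\mathcal B$ has diameter $O(\sqrt h)$.

Let $\mathcal N(x)$ be the covering number of $\mathcal B$ at radius $x$ for $\|\cdot\|_\infty$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2e^{-z^2}$,
$$
\sup_{\mathcal B}|V_v|\le C\int_0^{\sqrt h}\sqrt{\log\mathcal N(x)}\,dx+Cz\sqrt h .
$$
For a standard Gaussian vector $\gamma$, the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) gives
$$
x\sqrt{\log\mathcal N(x)}\le C\,\mathbb E\|\Pi\gamma\|_\infty\le C\sqrt{h\log n}.
$$
For $x\le1/n$ we use instead the volume bound $\log\mathcal N(x)\le p\log(3/x)$. The integral is thus at most $C\sqrt h\log^{3/2}n=o(1)$. Taking $z=c/\sqrt h$ completes the proof. ∎

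**Lemma 2.** *There is $b\in L$, with $\|b\|\le3T\sqrt n$, such that $b=\mathbb E[1_{\mathcal G}\Pi g(\varepsilon,u)]$, and hence $\mathbb Eu=0$. For symmetric errors one may take $b=0$.*

**Proof.** By strong concavity, $u$ is continuous in $b$. Also $|g|\le3T$. So $b\mapsto\mathbb E[1_{\mathcal G}\Pi g(\varepsilon,u)]$ is a continuous map of the ball of radius $3T\sqrt n$ in $L$ into itself. Brouwer's theorem gives a fixed point, and (5.5) then gives $\mathbb Eu=0$.

The event $\mathcal G$ is invariant under $\varepsilon\mapsto-\varepsilon$, and $s(-x,-t)=-s(x,t)$. When $b=0$, $u$ is therefore an odd function of $\varepsilon$. For symmetric errors this makes $0$ a fixed point. ∎

Let $D$ be the diagonal matrix with entries $D_l=-\partial_ts(\varepsilon_l,u_l)$. On $\mathcal G$, let $M$ be the inverse of $\Pi D\Pi$ on $L$, extended by zero on $L^\perp$. Off $\mathcal G$, let $M=\Pi$. Then $\|M\|\le C$ and $|M_{il}|\le Ch$. Put
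$$
\Delta_j=s(\varepsilon_j',u_j^{(j)})-s(\varepsilon_j,u_j^{(j)}),\qquad\Omega_{lj}=s(\varepsilon_l,u_l^{(j)})-s(\varepsilon_l,u_l)+D_lJ_{lj}.
$$
By (5.3) and (5.2), $|\Delta_j|\le4w_j$ and $|\Omega_{lj}|\le CT^3J_{lj}^2$.

The next lemma shows that the coordinates of the tilted multiplier are uniformly small.

**Lemma 3.** *On $\mathcal E$ we have $J=M\operatorname{diag}(\Delta)+M\Omega$ and*
$$
\|Je_j\|\le C\sqrt h\,w_j,\qquad|J_{lj}|\le Chw_j,\qquad\|J\|\le C,\qquad\|J^te_l\|\le C\sqrt h .
$$
*For deterministic $v\in L$ and $2\le q\le10\log n$,*
$$
\|v^tu\|_{L^q}\le C\sqrt q\,\|v\|,\qquad\|u_i\|_{L^q}\le C\sqrt{qh}.
$$
*The event $\{\|u\|_\infty>1/(4T)\}$ is negligible.*

**Proof.** Let $d=Je_j\in L$. Subtracting (5.5) for $\varepsilon$ and for $\varepsilon^{(j)}$ gives
$$
\Pi[s(\varepsilon,u)-s(\varepsilon,u+d)]=\Delta_j\Pi e_j .
$$
By the definition of $\Omega$, this is the stated identity for the $j$th column. Taking the inner product with $d$ gives
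$$
c\|d\|^2\le\Delta_jd_j\le4w_j\sqrt h\,\|d\|.
$$
This proves the first two bounds. They need only that $\varepsilon$ and $\varepsilon^{(j)}$ satisfy (5.4).

By (5.4) for $\varepsilon$ and $\varepsilon'$, $\|\operatorname{diag}(\Delta)M\|\le C$. Since $J=\Pi J$, each row of $J$ has norm at most $\sqrt h\|J\|$. The operator norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Hence
$$
\|\Omega\|\le CT^3\max_l\|J^te_l\|\,\max_j\|Je_j\|\le ChT^4\|J\|.
$$
Thus $\|J\|\le C+ChT^4\|J\|$. As $hT^4\to0$, we get $\|J\|\le C$, and the row bound follows.

Now apply (5.1) to the centred variable $v^tu$, whose vector of differences is $J^tv$. This gives the first moment bound, and $v=\Pi e_i$ gives the second. Finally, with $q=\log n$,
$$
\mathbb P[\|u\|_\infty>1/(4T)]\le n\big(CT\sqrt{h\log n}\big)^{\log n}.
$$
This is $O(n^{-K})$ for every $K$, because $T^2h\log n\to0$. ∎

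In the last two lemmas we discard a negligible event. We may thus assume that $\mathcal E$ holds and that $u$ and all the $u^{(j)}$ have maximum norm at most $1/(4T)$. There $s(x,t)=x/(1+xt)$. Using $|J_{jj}|\le Chw_j\le C\sqrt h$, we obtain
$$
D_l=\varepsilon_l^2+O(|\varepsilon_l^3u_l|)=\varepsilon_l^2-2\varepsilon_l^3u_l+O(\varepsilon_l^4u_l^2),\qquad|\Omega_{lj}|\le C|\varepsilon_l|^3J_{lj}^2, \tag{5.14}
$$
$$
\Delta_j=\delta_j+O\big(w_j^2(|u_j|+\sqrt h)\big)=\delta_j-(\varepsilon_j'^2-\varepsilon_j^2)u_j+O\big(w_j^3(u_j^2+h)\big). \tag{5.15}
$$
We repeatedly use the following consequence of Hölder's inequality and Lemma 3: for fixed $d$, a product of $|u_l|^d$ and at most seven factors $w_j$ has expectation $O(h^{d/2})$.

**Lemma 4.** *Let $B_i=\|\Pi(D-I)\Pi e_i\|$.*

*(i) $\|(M-\Pi)e_i\|\le CB_i$, $\ \|B_i\|_{L^4}\le Ch$ and $\|M_{ii}-h_i\|_{L^4}\le Ch^{3/2}$.*

*(ii) If $\phi$ is a function of $\varepsilon_i,\varepsilon_i',\varepsilon_l,\varepsilon_l'$ with $|\phi|\le C(w_i+w_l)^7$, then $\mathbb E[\phi u_l]=O(h)$.*

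*(iii) If $\phi$ is a function of $\varepsilon_i,\varepsilon_i'$ with $|\phi|\le Cw_i^3$, then $\mathbb E[\phi\,(M_{ii}-h_i)]=O(h^2)$.*

**Proof.** (i) The identity $M-\Pi=-M\Pi(D-I)\Pi$ gives the first bound. By duality, (5.4) implies $\|\Pi(\varepsilon^2x)\|\le C\|x\|$ for all $x\in\mathbb R^n$. So (5.14) gives
$$
B_i\le\Big\|\sum_l\Pi_{li}(\varepsilon_l^2-1)\Pi e_l\Big\|+C\Big(\sum_l\Pi_{li}^2\varepsilon_l^2u_l^2\Big)^{1/2}.
$$
The first term is the norm of a sum of independent centred vectors. Its $L^4$ norm is at most $C(\sum_l\Pi_{li}^2h_l)^{1/2}\le Ch$. The second term has $L^4$ norm at most $Ch$, by Minkowski's inequality. Finally, $|M_{ii}-h_i|\le\sqrt h\,\|(M-\Pi)e_i\|$.

(ii) Replace $\varepsilon_i$ and $\varepsilon_l$ by new independent copies. The new value of $u_l$ is centred and independent of $\phi$. By at most two applications of Lemma 3, it differs from $u_l$ by at most $Ch$ times the sum of $w_i$, $w_l$ and the moduli of the new copies.

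(iii) The identity in (i) gives
$$
M_{ii}-h_i=-\sum_l\Pi_{il}^2(D_l-1)+O(B_i^2),
$$
and $\mathbb E[w_i^3B_i^2]=O(h^2)$ by (i). Insert the second expansion of $D_l$ from (5.14). We have $\mathbb E[\phi(\varepsilon_l^2-1)]=0$ for $l\ne i$, and the term $l=i$ carries the weight $h_i^2$. Also $\mathbb E[\phi\varepsilon_l^3u_l]=O(h)$ by (ii), and $\mathbb E[|\phi|\varepsilon_l^4u_l^2]=O(h)$. Since $\sum_l\Pi_{il}^2\le h$, the claim follows. ∎

The last lemma shows that the first-order bias cancels. The cancellation is a Bartlett-type identity, in the spirit of the dual likelihood of Mykland (1995). Its second-order remainder produces the exponent $6/7$.

**Lemma 5.** *Uniformly in $i$,*
$$
\begin{aligned}
\mathbb E\varepsilon_i^au_i&=\mu_{a+1}h_i+O(h^2)&&(a=1,2),\\
\mathbb E\varepsilon_i^au_i^2&=\mu_ah_i+O(h^2)&&(a=2,3),\\
\mathbb E\varepsilon_i^au_i^3&=O(h^2)&&(a=3,4).
\end{aligned}
$$
*Consequently $\|b\|\le C\sqrt n\,h^2$.*

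**Proof.** For any function $Z$ of $\varepsilon$, exchangeability of $\varepsilon_j$ and $\varepsilon_j'$ gives
$$
\mathbb E[\varepsilon_j^aZ]=\mu_a\mathbb EZ+\tfrac12\mathbb E\big[(\varepsilon_j'^a-\varepsilon_j^a)(Z^{(j)}-Z)\big]. \tag{5.16}
$$

*Step 1. First powers.* By (5.14), (5.4) and Lemma 3,
$$
|(M\Omega)_{ii}|\le Ch\sum_l|\varepsilon_l|^3J_{li}^2\le Ch^2w_i^2.
$$
Hence $J_{ii}=M_{ii}\Delta_i+O(h^2w_i^2)$. By (5.15),
$$
J_{ii}=h_i\delta_i-h_i(\varepsilon_i'^2-\varepsilon_i^2)u_i+(M_{ii}-h_i)\delta_i+O\big(hw_i^3(u_i^2+h)+|M_{ii}-h_i|\,w_i^2(|u_i|+\sqrt h)\big).
$$
Insert this in (5.16), with $Z=u_i$, $j=i$ and $a\le2$. The first term gives $\mu_{a+1}h_i$. The second term, the third term and the remainder give $O(h^2)$, by parts (ii), (iii) and (i) of Lemma 4 respectively.

*Step 2. The remainder $r_i=u_i-u_i^0$.* By Lemma 3,
$$
r_i^{(j)}-r_i=(M-\Pi)_{ij}\Delta_j+\Pi_{ij}(\Delta_j-\delta_j)+(M\Omega)_{ij}. \tag{5.17}
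$$
Let $N_i^2=\sum_lM_{il}^2\varepsilon_l^6$. By (5.4) and Lemma 4(i),
$$
N_i^2\le2\sum_l\Pi_{il}^2\varepsilon_l^6+CT^2B_i^2,
$$
so $\mathbb EN_i^2\le Ch$. For any vector $x$, apply the Cauchy–Schwarz inequality over pairs $(l,j)$, and then the row and column bounds of Lemma 3. This gives
$$
\Big|\sum_jx_j(M\Omega)_{ij}\Big|\le C\sum_{l,j}|M_{il}||\varepsilon_l|^3|x_j|J_{lj}^2\le ChN_i\|wx\|. \tag{5.18}
$$
The sums over $j$ of the squares of the three terms in (5.17) are therefore bounded by
$$
CB_i^2,\qquad C\sum_j\Pi_{ij}^2w_j^4(u_j^2+h),\qquad Ch^2T^2N_i^2 .
$$
Each has expectation $O(h^2)$. Since $\mathbb Er_i=0$, (5.1) gives $\mathbb Er_i^2\le Ch^2$.

Next, by (5.16),
$$
\mathbb E[u_i^0r_i]=\tfrac12\sum_j\Pi_{ij}\,\mathbb E[\delta_j(r_i^{(j)}-r_i)].
$$
We show that each term of (5.17) contributes $O(h^2)$.

* For the third term, use (5.18) with $x_j=\Pi_{ij}\delta_j$. The contribution is at most $Ch(\mathbb EN_i^2)^{1/2}(\sum_j\Pi_{ij}^2\mathbb Ew_j^4)^{1/2}\le Ch^2$.
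* For the second term, $\mathbb E[\delta_j(\Delta_j-\delta_j)]=O(h)$ by (5.15) and Lemma 4(ii), and $\sum_j\Pi_{ij}^2\le h$.
* For the first term, write $\frac12\delta_j\Delta_j=1+\zeta_j$. Since $M\Pi=M$,
$$
\sum_j\Pi_{ij}(M-\Pi)_{ij}(1+\zeta_j)=M_{ii}-h_i+\big\langle(M-\Pi)e_i,\ \Pi(\zeta\,\Pi e_i)\big\rangle .
$$
Here $\mathbb E[M_{ii}-h_i]=O(h^2)$ by Lemma 4(iii). Moreover $\zeta_j=(\frac12\delta_j^2-1)+O(w_j^3(|u_j|+\sqrt h))$, and the variables $\frac12\delta_j^2-1$ are independent and centred. So $\mathbb E\|\Pi(\zeta\,\Pi e_i)\|^2\le Ch^2$. By Lemma 4(i), the inner product has expectation $O(h^2)$.

Thus $\mathbb E[u_i^0r_i]=O(h^2)$. Since $\mathbb E(u_i^0)^2=h_i$, we obtain $\mathbb Eu_i^2=h_i+O(h^2)$. Also, $u_i$ and $u_i^0$ both have $L^4$ norm $O(\sqrt h)$, so
$$
\mathbb Eu_i^3=\mathbb E(u_i^0)^3+O(h\|r_i\|_{L^2})=\mu_3\sum_j\Pi_{ij}^3+O(h^2)=O(h^2).
$$

*Step 3. Second and third powers.* Take $Z=u_i^2$, $j=i$ and $a\le3$ in (5.16). Then $Z^{(i)}-Z=2u_iJ_{ii}+O(h^2w_i^2)$. By Step 1,
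$$
J_{ii}=h_i\delta_i+O\big(|M_{ii}-h_i|\,w_i+hw_i^2(|u_i|+\sqrt h)\big).
$$
By Lemma 4(i) and (ii), the last term of (5.16) is $O(h^2)$. This proves the second estimate.

For $Z=u_i^3$ and $a\le4$, we have $|Z^{(i)}-Z|\le Chw_i(u_i^2+h)$. The last term of (5.16) is again $O(h^2)$, which proves the third estimate.

*Step 4. The bias.* We have
$$
g(\varepsilon_i,u_i)=\varepsilon_i+u_i-\varepsilon_i^2u_i+\varepsilon_i^3u_i^2-\varepsilon_i^4u_i^3+O(|\varepsilon_i|^5u_i^4).
$$
Since $\mathbb E\varepsilon_i=\mathbb Eu_i=0$, the three estimates give
$$
\mathbb E[1_{\mathcal G}\,g(\varepsilon_i,u_i)]=-\mu_3h_i+\mu_3h_i+O(h^2)=O(h^2).
$$
By Lemma 2, $b$ is the projection onto $L$ of the vector with these coordinates. Hence $\|b\|\le C\sqrt n\,h^2$. ∎
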